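# Complete and Stable PDO-eS²CNNs: The Sharp Differential Orders for Bandlimited Spherical Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) are cheap because each filter sees only a few derivatives at one point. Global pooling then forgets where these derivatives were measured. One might therefore expect that recognizing signals of growing bandwidth requires growing depth.

In this work, we show that it does not, and we determine the exact differential orders needed in the continuous domain. Order two, which is one PDO-eS²CNN layer, determines every real-analytic signal up to rotation, whereas order one does not. Order two has no Lipschitz inverse once the bandlimit reaches five. Order three, which takes two layers, has one at every bandlimit. Moreover, on every compact set of nonconstant signals with a common bandlimit, a finite ReLU network with two PDO layers, 1×1 convolutions and max pooling is bi-Lipschitz for the distance modulo rotations. Its width and constants depend on the set. We show that the order-three stability constant grows at least exponentially with the bandlimit in the worst case. For a smooth scalar signal with four bounded derivatives, a small random perturbation makes it polynomial in the inverse noise level, independently of bandwidth.

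## Introduction

Omnidirectional images, planetary data and molecular environments are signals on the sphere, and their labels often do not depend on orientation. Spectral spherical CNNs (Cohen et al. 2018) respect this symmetry using filters that may cover the whole sphere. (Jiang et al. 2019) replace such filters by PDOs. (Shen et al. 2021) rotate these PDOs to obtain an equivariant model, PDO-eS²CNN, with six parameters per filter.

Equivariance guarantees that rotated signals receive the same pooled features. A useful model also needs the converse. Its features should be *complete*: signals with equal features are rotations of each other. They should also be *stable*: signals with close features are close after a rotation. Neither is evident for PDO filters, since pooling retains only an unordered collection of infinitesimal patches. Signals near a rotational symmetry are especially difficult, because many of their patches nearly coincide.

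We settle both questions for bandlimited signals. Our contributions are the following:

- One second-order layer with global average pooling is complete on all analytic signals, with no genericity assumption. It is therefore universal for continuous invariant tasks on compact sets of such signals (Theorem 1).
- Order one is incomplete from bandlimit two on, and order two is not Lipschitz stable from bandlimit five on, whatever the width (Theorem 2).
- Order three is bi-Lipschitz at every bandlimit. On compact sets of nonconstant bandlimited signals, finitely many ReLU channels with max pooling achieve this (Theorem 3, our main result).
- The order-three constant is at least exponential in the worst case, and polynomial for randomly perturbed smooth scalar signals (Theorem 4). With accurate stencils, stability survives discretization up to an additive first-order error (Theorem 5).

After Related Work, we fix notation in Prior Knowledge and then state the results. Implementation treats meshes. All proofs are in the Supplementary Material.

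| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $s_R$ | rotated signal | $d$ | distance modulo rotations |
| $V_\ell$ | signals of bandlimit $\ell$ | $L_\xi$ | infinitesimal rotation |
| $J^ks$ | derivatives up to order $k$ | $\Sigma^k(s)$ | image of $J^ks$ |
| $d_H^{(k)},d_W^{(k)}$ | distances seen by pooling | $F_\theta$ | pooled ReLU feature |

Table 1: Main notation.

## Related Work

Histograms of local derivatives are a classical image descriptor (Schiele and Crowley 2000). (Yarotsky 2022) proves universality for planar equivariant networks built from PDOs, allowing the differential order to grow. On the sphere, the bispectrum is complete under nondegeneracy conditions (Kakarala 2012), and it is global.

Max filtering (Cahill et al. 2022) separates orbits by correlating the input with arbitrary templates. Bi-Lipschitz bounds are proved for finite groups in (Balan and Tsoukanis 2023). (Qaddura 2024) proves them for compact groups near orbits of maximal dimension. These templates cover the entire signal. By contrast, our filters have order three at every bandlimit, and our bounds hold across the degenerate orbits. We borrow the standard fact, used in that literature, that differentiating a maximum in its parameters reveals the maximizer.

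The closest ideas come from Cartan's equivalence method (Olver 1995) and differential signatures (Calabi et al. 1998; Kogan, Ruddy, and Vinzant 2020). Differentiating a correspondence between two signatures is Cartan's idea, and his rank count already gives completeness at order three for analytic signals. Signatures can fail for merely smooth objects (Musso and Nicolodi 2009). (Kokot and Klein 2020) obtain a linear stability bound for plane curves without vertices. What we add is the sharp orders, a bound that is uniform through all degeneracies, and its realization by a finite network. Our Lemma 2 uses a focal-point argument of the kind known for transnormal functions (Wang 1987).

## Prior Knowledge

### Signals and Group Actions

A signal is a map $s:\mathcal S^2\to\mathbb R^c$, and it is *scalar* if $c=1$. The space $V_\ell$ consists of the signals whose channels are polynomials of degree at most $\ell$. With $\|\cdot\|$ the $L^2$ norm, we put
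$$s_R(P)=s(RP),\qquad d(s,t)=\min_{Q\in SO(3)}\|s-t_Q\|.$$
We use Euler angles $R=Z(\alpha)Y(\beta)Z(\gamma)$, the Haar probability measure and a bi-invariant metric on $SO(3)$.

For $\xi\in\mathfrak g=\mathfrak{so}(3)$, let $L_\xi s=\frac{d}{d\tau}s_{\exp\tau\xi}|_{\tau=0}$ and $\mathfrak gs=\{L_\xi s:\xi\in\mathfrak g\}$. Each $L_\xi$ is skew-adjoint, and $L_\xi s_R=(L_{R\xi R^{-1}}s)_R$. We call $s$ *zonal* if $L_\xi s=0$ for some $\xi\ne0$.

### Chart-based PDOs and Jets

Using the charts of (Shen et al. 2021), we define the $k$-jet
$$J^ks(R)=\Big(\partial_x^\mu\, s_R\big(x_1,x_2,\sqrt{1-|x|^2}\big)\big|_{x=0}\Big)_{|\mu|\le k}.$$
Then $J^ks_Q(R)=J^ks(QR)$. The 2-jet lists the value, gradient and covariant Hessian in the frame $R$. Since $L_\xi$ is a first-order operator,
$$\tfrac{d}{d\tau}J^ks(Re^{\tau\xi})\big|_{\tau=0}=J^k(L_\xi s_R)(I)=M_k\big(J^{k+1}s(R)\big)\xi,\tag{1}$$
where the matrix $M_k(y)$ is linear in $y$.

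The input layer of PDO-eS²CNN is exactly $\Psi[s](R)=\langle w,J^2s(R)\rangle$. A subsequent layer $\Phi$ differentiates feature maps along the two axes of the frame. We read these as left-invariant derivatives, so the orientation is parallel transported. (Freezing $\gamma$ instead would add a non-equivariant multiple of $\cot\beta\,\partial_\gamma$.)

In the chart, the two corresponding rotation fields are $\sqrt{1-|x|^2}\,\partial/\partial x_i$. Hence $J^3s$ is a fixed linear function of $J^2s$ and its first derivatives, and two layers compute it. A ReLU between them can be bypassed, since $x=x_+-(-x)_+$. A single layer $\Psi$ of order three would serve equally well.

### Pooled Features

An *order-$k$ feature* is the average, maximum or minimum over $SO(3)$ of $\phi\circ J^ks$, where $\phi$ is continuous. Such features are rotation invariant. Let $\Sigma^k(s)=J^ks(SO(3))$, and define:

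- $d_H^{(k)}(s,t)$, the Hausdorff distance between $\Sigma^k(s)$ and $\Sigma^k(t)$;
- $d_W^{(k)}(s,t)=\sup_\phi\int(\phi\circ J^ks-\phi\circ J^kt)\,dR$, with the supremum over 1-Lipschitz $\phi$.

For 1-Lipschitz $\phi$, maxima and minima differ by at most $d_H^{(k)}$, and averages by at most $d_W^{(k)}$. Below, the constant $C$ may change from line to line.

## Complete and Stable PDO-eS²CNNs

### Completeness of One Layer

For an activation $\sigma$, one layer with average pooling computes
$$G_{w,b}(s)=\int_{SO(3)}\sigma\big(\langle w,J^2s(R)\rangle+b\big)\,dR .$$

**Theorem 1** *If $s$ and $t$ are real-analytic and $\Sigma^2(s)=\Sigma^2(t)$, then $t$ is a rotation of $s$. Moreover, let $\sigma$ be continuous and not a polynomial.*

*(a) The features $G_{w,b}$ determine every analytic signal up to rotation. On any $C^2$-compact set of analytic signals, every continuous invariant functional is a uniform limit of multilayer perceptrons applied to finitely many $G_{w,b}$.*

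*(b) If $\sigma$ is also analytic, then almost every choice of $2\dim V_\ell+1$ pairs $(w,b)$ separates all rotation orbits in $V_\ell$.*

### Limitations of Lower Orders

**Theorem 2** *(a) There are scalar $s,t\in V_2$ with $d(s,t)>0$ and $d_H^{(1)}(s,t)=d_W^{(1)}(s,t)=0$.*

*(b) There are scalar $s^\varepsilon,t^\varepsilon\in V_5$, converging to the same nonconstant signal as $\varepsilon\to0$, such that*
$$d(s^\varepsilon,t^\varepsilon)\ge\varepsilon/C,\qquad d_H^{(2)}(s^\varepsilon,t^\varepsilon)+d_W^{(2)}(s^\varepsilon,t^\varepsilon)\le C\varepsilon^2 .$$

Thus no one-layer network with Lipschitz activations has a Lipschitz inverse near this signal.

### Stability of Two Layers

The 3-jet has $m=10c$ coordinates. For $\theta=(\lambda^+,\lambda^-,a)\in(0,1)^m\times(0,1)^m\times\mathbb R^m$, put
$$\phi_\theta(y)=\sum_{i=1}^m\big[\lambda_i^+(y_i-a_i)_++\lambda_i^-(a_i-y_i)_+\big],\qquad F_\theta(s)=\min_R\phi_\theta\big(J^3s(R)\big).$$
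The number $-F_\theta(s)$ is computed by $\Psi$, $\Phi$ with biases, a ReLU, a 1×1 convolution and global max pooling.

**Theorem 3** *Fix any bandlimit $\ell$ and any number of channels $c$.*

*(a) There is $C=C(\ell,c)$ such that, for all $s,t\in V_\ell$, both $d_H^{(3)}(s,t)$ and $d_W^{(3)}(s,t)$ lie between $d(s,t)/C$ and $C\,d(s,t)$.*

*(b) Let $K\subset V_\ell$ be compact and contain no constant signal. There are a finite list of features $F=(F_{\theta_1},\dots,F_{\theta_r})$ and a constant $C$ such that*
$$d(s,t)/C\le|F(s)-F(t)|\le C\,d(s,t)\qquad\forall s,t\in K.$$

By Lipschitz extension, every Lipschitz invariant task on $K$ is then a Lipschitz function of the same features $F$. By Theorem 2(b), order three cannot be lowered for $\ell\ge5$.

Standardizing the input removes the restriction to $K$. Write $s=\bar s+\varrho\hat s$, where $\bar s$ is constant, $\varrho\ge0$, and $\hat s$ has mean zero and norm one. Then
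$$d(s,s')^2=\|\bar s-\bar s'\|^2+(\varrho-\varrho')^2+\varrho\varrho'\,d(\hat s,\hat s')^2,$$
so $s\mapsto(\bar s,\varrho,\varrho F(\hat s))$ is bi-Lipschitz for $d$ on all of $V_\ell$.

### Size of the Stability Constant

**Theorem 4** *(a) For every $k$ and $\ell\ge2$ there are scalar $s,t\in V_\ell$ with $d(s,t)>0$ and*
$$d_H^{(k)}(s,t)+d_W^{(k)}(s,t)\le C_k\,\ell^{k+1}2^{-\ell}\,d(s,t).$$

*(b) There is an absolute constant $C$ with the following property. Let $s^0$ be smooth and scalar with $\sup|J^4s^0|\le1$, and let $0<\eta,\delta\le\frac12$. Put $s=s^0+\eta g$, with $g$ uniform in the unit ball of $V_5$. With probability at least $1-\delta$, every smooth scalar $t$ satisfies*
$$\min_Q\,\sup|J^3(t-s_Q)|\le(\eta\delta)^{-C}\,d_H^{(3)}(s,t).$$

Part (a) adapts the two-bump examples of phase retrieval (Cahill, Casazza, and Daubechies 2016). Part (b) needs neither a bandlimit nor analyticity.

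## Implementation

Let $\Omega\subset\mathcal S^2$ be a mesh with covering radius $\rho$, and use $N$ equally spaced frames at each node. We estimate $J^3s$ by the least-squares method of (Shen et al. 2021), with a cubic Taylor polynomial.

We assume that the stencils have boundedly many nodes and radius $O(\rho)$. We also assume that their normal matrices, in coordinates divided by $\rho$, have uniformly bounded inverses. This requires more than the first ring of neighbors. Let $\widetilde F$ be computed as $F$ is, using these estimates and pooling over nodes and frames.

**Theorem 5** *Under these assumptions, for $K$ and $F$ as in Theorem 3(b) and all $s,t\in K$,*
$$d(s,t)/C-C(\rho+1/N)\le|\widetilde F(s)-\widetilde F(t)|\le C\,d(s,t)+C(\rho+1/N),$$
*where $C$ is independent of $\rho$ and $N$.*

The upper bound is approximate invariance. The lower bound says that the discrete network confuses only signals that are within $O(\rho+1/N)$ of being rotations of each other.

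## Conclusions

For every bandlimit $\ell\ge5$, the least differential order of complete pooled features is two, and the least order of bi-Lipschitz pooled features is three. Depth therefore need not grow with bandwidth for either property, although the worst-case constants do. Theorem 3 is proved by compactness and gives no explicit bound on its width or constants. Such bounds remain open.

## References

Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Balan, R.; and Tsoukanis, E. 2023. G-invariant representations using coorbits: bi-Lipschitz properties. *arXiv preprint*.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Cahill, J.; Casazza, P.; and Daubechies, I. 2016. Phase retrieval in infinite-dimensional Hilbert spaces. *Trans. AMS, Series B*.

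Cahill, J.; Iverson, J.; Mixon, D.; and Packer, D. 2022. Group-invariant max filtering. *arXiv preprint*.

Calabi, E.; Olver, P.; Shakiban, C.; Tannenbaum, A.; and Haker, S. 1998. Differential and numerically invariant signature curves applied to object recognition. *IJCV*.

Cohen, T.; Geiger, M.; Köhler, J.; and Welling, M. 2018. Spherical CNNs. *ICLR*.

Jiang, C.; et al. 2019. Spherical CNNs on unstructured grids. *ICLR*.

Kakarala, R. 2012. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors. *J. Math. Imaging Vis.*

Kogan, I.; Ruddy, M.; and Vinzant, C. 2020. Differential signatures of algebraic curves. *SIAM J. Appl. Algebra Geom.*

Kokot, A.; and Klein, I. 2020. Metrics and uniqueness criteria on the signatures of closed curves. arXiv:2009.13004.

Leshno, M.; Lin, V.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.

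Musso, E.; and Nicolodi, L. 2009. Invariant signatures of closed planar curves. *J. Math. Imaging Vis.*

Olver, P. 1995. *Equivalence, Invariants, and Symmetry*. Cambridge.

Qaddura, Y. 2024. A max filtering local stability theorem with application to weighted phase retrieval and cryo-EM. arXiv:2403.14042.

Schiele, B.; and Crowley, J. 2000. Recognition without correspondence using multidimensional receptive field histograms. *IJCV*.

Shen, Z.; Shen, T.; Lin, Z.; and Ma, J. 2021. PDO-eS²CNNs: Partial differential operator based equivariant spherical CNNs. *AAAI*.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge.

Wang, Q.-M. 1987. Isoparametric functions on Riemannian manifolds I. *Math. Ann.*

Yarotsky, D. 2022. Universal approximations of invariant maps by neural networks. *Constr. Approx.*

Yomdin, Y.; and Comte, G. 2004. *Tame Geometry with Application in Smooth Analysis*. Springer.

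## Supplementary Material

### Two Lemmas on Jets

The first lemma is the classical generalized Wronskian argument.

**Lemma 1** *Let $E$ be a space of analytic signals of dimension $r\ge1$. Then $f\mapsto J^{r-1}f(R)$ is injective on $E$ for all $R$ outside a proper analytic subset. This subset is algebraic if $E\subset V_\ell$.*

**Proof.** Let $E_k(R)$ be the kernel of $f\mapsto J^kf(R)$ in $E$. Work on a ball where $E_0,\dots,E_r$ have constant dimensions. By analyticity, $E_0\ne E$.

Suppose $E_k=E_{k+1}$, and take a smooth section $R\mapsto f^R$ of $E_k$. Differentiating $J^kf^R(R)=0$ and using (1) shows that the derivatives of the section lie in $E_k$. So $E_k$ is a constant subspace. Its elements vanish on an open set, and hence $E_k=0$.

The dimensions therefore decrease strictly until they reach zero, and $E_{r-1}=0$ on the ball. The exceptional set is defined by the vanishing of minors. ∎

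For the space $\mathfrak gs$, the geometry of the sphere saves one order.

**Lemma 2** *If $s$ is analytic, then $f\mapsto J^1f(R)$ is injective on $\mathfrak gs$ for all $R$ outside a proper analytic subset.*

**Proof.** It suffices to treat each channel separately, so let $s$ be scalar. If $s$ is zonal, then $\dim\mathfrak gs\le2$ and Lemma 1 applies. Otherwise, it suffices to show injectivity at one $R$. Suppose that it fails everywhere.

Where $\nabla s\ne0$, put $e=\nabla s/|\nabla s|$ and $\nu=P\times e$. Identifying $\xi$ with its axis vector, we have $L_\xi s=|\nabla s|\langle\xi,\nu\rangle$. At each point, some $\xi\ne0$ is thus orthogonal to $\nu$ and to the range of $d\nu$. So $d\nu$ has rank at most one.

Differentiating $\langle\nu,P\rangle=0$ gives $\langle d\nu(e),P\rangle=0$ and $\langle d\nu(\nu),P\rangle=-1$. Hence $d\nu(e)=0$, and the gradient lines are great circles. It follows that $\partial_\nu|\nabla s|=\nabla^2s(e,\nu)=0$, so $|\nabla s|$ is locally a function of $s$.

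Let $\Gamma(\tau)$ be a short unit-speed arc of a regular level curve. Its normal satisfies $e'=-\kappa\Gamma'$, where $\kappa$ is the geodesic curvature. Put $X(\tau,r)=\cos r\,\Gamma(\tau)+\sin r\,e(\tau)$. Along all these normal geodesics, $s$ solves the same ODE with the same initial value. So, for small $r$,
$$s(X)=f(r),\qquad\nabla s(X)=f'(r)\,\partial_rX,\qquad f'(0)\ne0 .$$
By analyticity, these identities hold for all real $r$.

Now $\partial_\tau X=(\cos r-\kappa\sin r)\Gamma'$ vanishes at $r=\operatorname{arccot}\kappa(\tau)$. Differentiating the second identity in $\tau$ at such a point gives $0=-f'(r)\Gamma'/\sin r$. The zeros of $f'$ are isolated, so $\kappa$ is constant.

The normal geodesics therefore reach one point at the same time. Near $\Gamma$, the signal depends only on the distance to that point. By analyticity $s$ is zonal, a contradiction. ∎

### Proof of Theorem 1

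For a $C^1$ map $\psi$ from an open subset of $SO(3)$ to $SO(3)$, define $A=A(R)$ by $d\psi(R\xi)=\psi(R)\,(A\xi)$. The product rule gives
$$\frac{d}{d\tau}\,t_{\psi(Re^{\tau\xi})(Re^{\tau\xi})^{-1}}\Big|_{\tau=0}=\big(L_{(A-I)\xi}\,t_{\psi(R)}\big)_{R^{-1}}.\tag{2}$$

By symmetry, assume $\dim\mathfrak gs\ge\dim\mathfrak gt$. The analytic set $\{(R,R'):J^2s(R)=J^2t(R')\}$ is a countable union of smooth manifolds, and it projects onto the first factor. By Sard's theorem, this projection is a submersion somewhere. We obtain a smooth $\psi$ on a ball with $J^2t\circ\psi=J^2s$. Shrink the ball so that it avoids the exceptional set of Lemma 2 for $s$.

Put $M=M_1(J^2s(R))=M_1(J^2t(\psi(R)))$. Differentiating $J^1t\circ\psi=J^1s$ gives $M(A-I)=0$. By (1) and Lemma 2,
$$\{\xi:L_\xi t_{\psi(R)}=0\}\subset\ker M=\{\xi:L_\xi s_R=0\}.$$
Our assumption on dimensions forces equality. So (2) vanishes, and $t'=t_{\psi(R)R^{-1}}$ does not depend on $R$. On the ball, $J^2t'(R)=J^2t(\psi(R))=J^2s(R)$. Hence $s=t'$ by analyticity.

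For (a), the functions $\sigma(\langle w,\cdot\rangle+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al. 1993). The features therefore determine the distribution of $J^2s$, and its support is $\Sigma^2(s)$. By the Stone–Weierstrass theorem, polynomials in the features approximate every continuous invariant functional. Perceptrons approximate these polynomials.

For (b), we use the finite witness theorem (Amir et al. 2023). It states that if $G(x;\omega)$ is analytic on $\mathbb R^D\times\mathbb R^{D'}$, then almost every choice of $2D+1$ parameters $\omega$ separates all pairs $x,x'$ that some parameter separates. Apply it to $G_{w,b}(s)$. ∎

### Proof of Theorem 2

(a) Take $s=P_1+P_2+P_3+P_1^2+2P_2^2+3P_3^2$ and $t(P)=s(-P_1,P_2,P_3)$. The distribution of $J^1s$ depends only on that of $(s,|\nabla s|)$, which reflections preserve. A rotation relating $s$ and $t$ must preserve the quadratic part, so it is diagonal. The linear part then forces its determinant to be $-1$, which is impossible.

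(b) Let $f=-P_3+\frac23P_3^3-\frac15P_3^5$, so that $f'(\beta)=\sin^5\beta$. Put
$$s^\varepsilon=f+\varepsilon\sin^5\beta\,\frac{\cos3\alpha}{8},\qquad t^\varepsilon=f+\varepsilon\sin^5\beta\,\frac{\cos5\alpha}{24}.$$
Both lie in $V_5$, and their degree-one harmonic components are the same nonzero multiple of $P_3$. If $\|s^\varepsilon-t^\varepsilon_Q\|=\delta$, then $Q$ is therefore within $C\delta$ of some $Z(\alpha)$. Since $\|s^\varepsilon-t^\varepsilon_{Z(\alpha)}\|\ge\varepsilon/C$, we get $d(s^\varepsilon,t^\varepsilon)\ge\varepsilon/C$.

Each signal has the form $f+\varepsilon u$ with $u=f'(\beta)h(\alpha)$. The function $\kappa=h''+h$ equals $-\cos3\alpha$ or $-\cos5\alpha$, so it has the same distribution in both cases.

At $\gamma=0$, the 2-jet of any function $v$ is
$$\Big(v;\ v_\beta,\ \frac{v_\alpha}{\sin\beta};\ v_{\beta\beta},\ \Big(\frac{v_\alpha}{\sin\beta}\Big)_\beta,\ \frac{v_{\alpha\alpha}}{\sin^2\beta}+v_\beta\cot\beta\Big).$$
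Turning the frame by $\gamma$ multiplies it by a matrix $D(\gamma)$. Put
$$S(\beta,\gamma)=D(\gamma)(f;f',0;f'',0,f'\cot\beta),\qquad T(\beta,\gamma)=D(\gamma)(0;0,0;0,0,\sin^3\beta).$$
Then $S=J^2f$, and $\partial_\gamma S=D(\gamma)(0;0,-f';0,f'\cot\beta-f'',0)$. Comparing the six entries gives
$$J^2u=h\,\partial_\beta S-\frac{h'}{\sin\beta}\,\partial_\gamma S+\kappa T .$$
Both $S$ and $T$ are trigonometric polynomials. The $\gamma$-derivatives of $S$, $\partial_\beta S$ and $T$ are $O(\sin^3\beta)$. Taylor expansion, first in $\gamma$ and then in $\beta$, gives uniformly for $0<\beta<\pi$
$$J^2(f+\varepsilon u)=(S+\varepsilon\kappa T)\Big(\beta+\varepsilon h,\ \gamma-\frac{\varepsilon h'}{\sin\beta}\Big)+O(\varepsilon^2).$$

Within $O(\varepsilon)$ of $\beta=0$ or $\beta=\pi$, the function $S+\varepsilon\kappa T$ varies by $O(\varepsilon^4)$. So both jet sets are within Hausdorff distance $O(\varepsilon^2)$ of
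$$\{(S+\varepsilon rT)(\beta,\gamma):|r|\le1,\ 0\le\beta\le\pi,\ \gamma\in\mathbb R\}.$$

Finally, let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Undoing the two shifts, the average of $\phi\circ J^2(f+\varepsilon u)$ equals
$$\frac1{8\pi^2}\iiint\phi\big(S+\varepsilon\kappa(\alpha)T\big)\big(\sin\beta-\varepsilon h(\alpha)\cos\beta\big)\,d\alpha\,d\beta\,d\gamma+O(\varepsilon^2).$$
The term containing $h$ is $O(\varepsilon^2)$, because $h$ has mean zero. The other term depends only on the distribution of $\kappa$. ∎

### Proof of Theorem 3

From now on, $J=J^3$, $\Sigma=\Sigma^3$ and $M=M_2$. All upper bounds follow from invariance and $\sup|Jf|\le C\|f\|$ on $V_\ell$.

For the lower bounds, Lemma 4 shows that it suffices to match jets on a set of frames of definite volume. Lemma 5 shows that the frames selected by pooling cannot concentrate on a thin set.

We use standard facts about semialgebraic families (van den Dries 1998). They are closed under first-order definitions and admit semialgebraic selections. Their members have boundedly many connected components. Semialgebraic maps are $C^1$ off a set of lower dimension.

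**Lemma 3** *Fix a semialgebraic family of subsets of a bounded box or of $SO(3)$.*

*(a) For every $\delta>0$ there is $r>0$ such that every member of volume at least $\delta$ contains a ball of radius $r$.*

*(b) For a semialgebraic family of maps $f$ on these sets with $|f|\le1$, the integrals $\int|Df|$ are uniformly bounded.*

*(c) Suppose members $E_n\subset SO(3)$ have volumes tending to zero. After passing to a subsequence, all accumulation points of sequences $R_n\in E_n$ lie in one proper algebraic subset.*

**Proof.** For (a) and (b), finitely many semialgebraic charts reduce us to a box.

(a) A member meets each coordinate line in boundedly many intervals. Removing the points within $r$ of the complement along one coordinate direction therefore loses volume at most $Cr$. The resulting sets again form a family, with $r$ as a parameter. Repeat in each direction. If $Cr<\delta$, a point survives, and it is the center of a cube of side $2r$ in the original set.

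(b) On each coordinate line, each component of $f$ has boundedly many monotone pieces. Integrate over the lines.

(c) The boundary of $E_n$ lies in the zero set of a nonzero polynomial function $p_n$ on $SO(3)$ of bounded degree. Normalize, and pass to a limit $p\ne0$. Since the volumes tend to zero, every point of $E_n$ is within $o(1)$ of its boundary. So $p$ vanishes at all accumulation points. ∎

For $\varepsilon>0$, put $E(s,t,\varepsilon)=\{R:\operatorname{dist}(Js(R),\Sigma(t))\le\varepsilon\}$.

**Lemma 4** *If $s,t\in V_\ell$ and both $E(s,t,\varepsilon)$ and $E(t,s,\varepsilon)$ have volume at least $\delta$, then $d(s,t)\le C(\ell,c,\delta)\,\varepsilon$.*

**Proof.** We first claim that there is $C$ such that, for every subspace $E\subset V_\ell$ of dimension at most three,
$$\|f\|\le C|J^2f(R)|\qquad\forall f\in E\tag{3}$$
holds for all $R$ outside a set of volume $\delta/3$. Indeed, along a convergent sequence of subspaces, the least singular value of $f\mapsto J^2f(R)$ converges. By Lemma 1, its limit is positive almost everywhere. Compactness of the Grassmannians gives the claim.

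Define the positive quadratic form $q_s(\xi)=\|L_\xi s\|^2+\varepsilon^2|\xi|^2$. Its determinant is unchanged when $s$ is rotated. By symmetry, assume $\det q_s\ge\det q_t$.

Select $\psi:E(s,t,\varepsilon)\to SO(3)$, semialgebraically in all the parameters, so that $e=Jt\circ\psi-Js$ satisfies $|e|\le\varepsilon$. Apply Lemma 3(b) and Markov's inequality to $\psi$ and $e/\varepsilon$, and then apply Lemma 3(a). This gives a ball $\mathcal B$ of radius $1/C$ on which $\psi$ is $C^1$,
$$|A|\le C,\qquad|De|\le C\varepsilon,$$
and (3) holds for $\mathfrak gs$.

Differentiating the components of $e$ of order at most two gives $M(Jt\circ\psi)A-M(Js)=O(\varepsilon)$. Hence $M(Js)(A-I)=O(\varepsilon)$. By (1) and (3),
$$q_{s_R}\big((A-I)\xi\big)\le C\varepsilon^2|\xi|^2 .\tag{4}$$
The same two formulas give
$$\|L_\xi s_R\|\le C|M(Js(R))\xi|\le C\|L_\xi t_{\psi(R)}\|+C\varepsilon|\xi| .$$
So the three eigenvalues of $q_{s_R}$ relative to $q_{t_{\psi(R)}}$ are at most $C$. Their product is at least one, so each is at least $C^{-2}$. Thus (4) also holds for $q_{t_{\psi(R)}}$.

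By (2), the signals $t_{\psi(R)R^{-1}}$ for $R\in\mathcal B$ all lie within $C\varepsilon$ of one rotation $t'$ of $t$. Therefore
$$Jt'(R)=Jt(\psi(R))+O(\varepsilon)=Js(R)+O(\varepsilon)\qquad\text{on }\mathcal B.$$
Finally, $\sup_{\mathcal B}|Jf|$ is a norm on $V_\ell$. By rotation invariance, its equivalence constant with $\|f\|$ does not depend on the center of $\mathcal B$. Hence $\|s-t'\|\le C\varepsilon$. ∎

**Proof of Theorem 3(a).** If $\varepsilon>d_H^{(3)}(s,t)$, both sets in Lemma 4 are all of $SO(3)$. If $\varepsilon>2d_W^{(3)}(s,t)$, both have volume at least $\frac12$. This follows from Markov's inequality with the test functions $\operatorname{dist}(\cdot,\Sigma(t))$ and $\operatorname{dist}(\cdot,\Sigma(s))$. ∎

For part (b), we may assume $\ell\ge2$. Enlarge $K$ to the set of signals of norm at most $C$ at distance at least $1/C$ from the constants. Zonal signals form a set of dimension at most $c(\ell+1)+2<\dim V_\ell$, so non-zonal signals are dense in $K$. Let $\Theta$ be the open box of parameters with all $|a_i|<1+\sup_{s\in K}\sup|Js|$.

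**Lemma 5** *Let $s_n\in K$ be non-zonal, and let $\mathcal Z\subset SO(3)$ be a proper algebraic subset. After passing to a subsequence, there is a set of $\theta\in\Theta$ of positive measure for which no sequence of minimizers of $\phi_\theta\circ Js_n$ has an accumulation point in $\mathcal Z$.*

**Proof.** Assume $s_n\to v\in K$. Since $\phi_\theta\ge0$ vanishes only at $a$, compactness gives the following localization.

(L) Let $y_0\in\Sigma(v)$, and let $\mathcal N$ be a neighborhood of $(Jv)^{-1}(y_0)$. Fix any slopes $\lambda^\pm$. For all $\theta$ near $(\lambda^+,\lambda^-,y_0)$ and all large $n$, every minimizer lies in $\mathcal N$.

If $v$ is not zonal, then $Jv$ is an immersion somewhere, by (1) and Lemma 1. So $\Sigma(v)$ has dimension three, while $Jv(\mathcal Z)$ has dimension at most two. Choose $y_0\in\Sigma(v)\setminus Jv(\mathcal Z)$ and apply (L).

Now let $v$ be zonal. The fibers of $Jv$ contain circles, and we must show that the minimizers move along them as $\theta$ varies.

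*Step 1: normal form.* Let $L$ be the generator of the rotations $Z(\alpha)$ on $V_\ell$. Rotate each $s_n$ to minimize its distance to $\ker L$. Along a subsequence these rotations converge, and we translate $\mathcal Z$ accordingly. Write
$$s_n=v_n+\eta_nu_n,\qquad v_n\in\ker L,\quad u_n\perp\ker L,\quad\|u_n\|=1,\quad0<\eta_n\to0 .$$
We may assume $v_n\to v$ and $u_n\to u$.

Minimality gives $\langle L_\xi s_n,u_n\rangle=0$ for all $\xi$, so $u\perp\mathfrak gv$. Since $Lv=0$, we have $L(\mathfrak gv)\subset\mathfrak gv$. Thus $Lu$ is orthogonal to $\mathfrak gv$, and it is nonzero. The space $\mathfrak gv\oplus\mathbb RLu$ has dimension at most three. By Lemma 1, after enlarging $\mathcal Z$,
$$J^2(Lu)(R)\notin\{J^2f(R):f\in\mathfrak gv\}\qquad\forall R\notin\mathcal Z.\tag{5}$$

*Step 2: coordinates.* The map $Jv$ is constant on each circle $\{Z(\alpha)R\}_\alpha$, and the space of these circles is a 2-sphere. Some channel of $v$ is a nonconstant function $g(\beta)$. Number the jet coordinates so that the first two are the value and the $x_2$-derivative of this channel, and let $\Pi$ project onto them. Then $\Pi Jv=(g,-g'\sin\gamma)$ has rank two somewhere.

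The circles contained in $\mathcal Z$ form a closed set of dimension at most one. By Sard's theorem, there is a small disc $\mathcal D$, with center $b_0$, over which the circles form a nonempty finite trivial covering and none lies in $\mathcal Z$. Each of these circles meets $\mathcal Z$ in finitely many points.

Choose $y_0\in\Sigma(v)$ with $\Pi y_0=b_0$, and keep the sheets on which $Jv$ takes the value $y_0$. On sheet $j$ we have coordinates $(\alpha,x)$, where $x=\Pi Jv\in\mathcal D$ and $\alpha$ parameterizes left multiplication by $Z(\alpha)$. Write $Jv=S_j(x)$ and $Ju=U_j(\alpha,x)$, and define
$$W_j(\alpha,x)=U_j(\alpha,x)-DS_j(x)\,\Pi U_j(\alpha,x)\in\ker\Pi .$$

For $b$ near $b_0$ and large $n$, the equation $\Pi Js_n=b$ defines a curve $x=x_n(\alpha)$ on each sheet. If $x_n^0$ solves $\Pi Jv_n=b$, the implicit function theorem gives $x_n(\alpha)=x_n^0-\eta_n\Pi U_j(\alpha,b)+o(\eta_n)$. On this curve, uniformly in $\alpha$,
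$$Js_n=Jv_n(x_n^0)+\eta_nW_j(\alpha,b)+o(\eta_n).\tag{6}$$

*Step 3: a functional minimized only at regular points.* The matrix $M(y_0)$ has rank two. Its kernel is spanned by a vector $\zeta$ such that each retained circle over $b_0$ has the form $R\,e^{\pm\alpha\zeta}$. At every point $R$ of these circles, its range is $\{J^2f(R):f\in\mathfrak gv\}$.

For a vector $p$ orthogonal to this range, define the linear functionals
$$\Lambda_1(y)=\langle p,y^{\le2}\rangle,\qquad\Lambda_0(y)=\langle p,M(y)\zeta\rangle,$$
where $y^{\le2}$ is the truncation to order two. By (1), for every $f\in V_\ell$ we have on these circles
$$\Lambda_0(Jf)=\pm\partial_\alpha\Lambda_1(Jf)=\pm\langle p,J^2(Lf)\rangle .$$
Since $L(\mathfrak gv)\subset\mathfrak gv$, both functionals vanish on $\{Jf(R):f\in\mathfrak gv\}$, which is the range of $DS_j(b_0)$. Consequently, at $x=b_0$,
$$\Lambda_0(W_j)=\pm\partial_\alpha\Lambda_1(W_j)=\pm\langle p,J^2(Lu)\rangle .$$

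By (5), we can choose $p$ so that this function is not identically zero on any of the finitely many circles. It has mean zero, so its minimum is negative. Thus $\partial_\alpha W_j\ne0$ at every minimizer of $\Lambda_0(W_j(\cdot,b_0))$.

By compactness, this property persists under small changes of $b_0$ and of the functional. It is unaffected by positive scaling, and it involves only the coordinates $i\ge3$. So it holds on a neighborhood of $(\lambda,b_0)$ for a vector $\lambda=(\lambda_i)_{i\ge3}$ whose entries are nonzero and as small as we wish.

*Step 4: choice of parameters.* For large $n$, the pair $(\alpha,x')$ with $x'=\Pi Js_n$ gives coordinates on a fixed neighborhood of the retained circles. In these coordinates, $Js_n$ is $C_1$-Lipschitz in $x'$ for the $\ell^1$ norms, with $C_1$ independent of $n$. Take $|\lambda_i|<1/(2C_1)$. Let $O$ be a small neighborhood of the parameter
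$$\lambda_1^\pm=\lambda_2^\pm=\tfrac34,\qquad(a_1,a_2)=b_0,\qquad\lambda_i^\pm=|\lambda_i|,\quad a_i=y_{0,i}-\delta\operatorname{sign}\lambda_i\quad(i\ge3).$$
Here $\delta>0$ is small enough that (L) confines all minimizers to the coordinate neighborhood.

Let $\theta\in O$ and $b=(a_1,a_2)$. Moving $x'\ne b$ to $b$ at fixed $\alpha$ lowers the first two terms of $\phi_\theta$ by more than $|x'-b|_1/2$. It changes the other terms by less than that. So all minimizers lie on the curves $\Pi Js_n=b$.

If $O$ is small and $n$ is large, then on these curves $y_i-a_i$ has the sign of $\lambda_i$ for every $i\ge3$. Hence $\phi_\theta$ is affine there. Its slope $\lambda(\theta)$ has entries $\lambda_i^+$ or $-\lambda_i^-$, and is close to $\lambda$.

By (6), every accumulation point of minimizers is a point $(\alpha,b)$ on some sheet $j$, where $\alpha$ minimizes $\langle\lambda(\theta),W_j(\cdot,b)\rangle$. By Step 3,
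$$\langle\lambda(\theta),\partial_\alpha W_j(\alpha,b)\rangle=0,\qquad\partial_\alpha W_j(\alpha,b)\ne0 .$$
For fixed $b$, only finitely many points $(\alpha,b)$ lie in $\mathcal Z$. An accumulation point in $\mathcal Z$ thus forces $\lambda(\theta)$ into a finite union of hyperplanes. By Fubini's theorem, almost every $\theta\in O$ has the required property. ∎

**Proof of Theorem 3(b).** Suppose no finite list works. Then for every $n$ there are non-zonal $s_n,t_n\in K$, with $d_n=d(s_n,t_n)>0$, such that
$$\Delta_n(\theta)=F_\theta(s_n)-F_\theta(t_n)$$
satisfies $|\Delta_n|<d_n/n^2$ on the grid of spacing $1/n$ in $\Theta$.

The function $F_\theta(s)$ is semialgebraic in $(\theta,s)$. The set $\{|\Delta_n|>d_n/n^2\}$ contains no grid point, so its volume tends to zero by Lemma 3(a). Apply Lemma 3(b) to $n^2\Delta_n/d_n$ on the complement. We obtain sets $\Theta_n$ with $\operatorname{vol}(\Theta\setminus\Theta_n)\to0$, on which both features are differentiable in $\theta$ and $|\nabla\Delta_n|\le d_n/n$.

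Let $\theta\in\Theta_n$, and let $R$ be any minimizer for $s_n$. The function $\theta'\mapsto\phi_{\theta'}(Js_n(R))$ touches $F_{\theta'}(s_n)$ from above at $\theta$, and it is linear in the slopes. Therefore
$$(\nabla_{\lambda^+}-\nabla_{\lambda^-})F_\theta(s_n)=Js_n(R)-a .$$
The same holds for $t_n$. With $\varepsilon_n=2d_n/n$, it follows that all minimizers for $s_n$ lie in $E(s_n,t_n,\varepsilon_n)$, and all minimizers for $t_n$ lie in $E(t_n,s_n,\varepsilon_n)$.

Since $d_n/\varepsilon_n\to\infty$, Lemma 4 shows that the smaller of the two volumes tends to zero. Passing to a subsequence and exchanging the signals if necessary, assume it is the first. Lemma 3(c) gives a proper algebraic set $\mathcal Z$ containing the accumulation points of the sets $E(s_n,t_n,\varepsilon_n)$.

Pass to a further subsequence with $\sum_n\operatorname{vol}(\Theta\setminus\Theta_n)<\infty$. Almost every $\theta$ lies in $\Theta_n$ for all large $n$. For every such $\theta$, all accumulation points of minimizers for $s_n$ lie in $\mathcal Z$. This contradicts Lemma 5. ∎

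### Proof of Theorem 4

(a) Let $f_\pm=P_1\big((1\pm P_3)/2\big)^{\ell-1}$, and put $s=f_++f_-$ and $t=f_+-f_-$. Under $P\mapsto-P$, the signal $s$ is odd and $t$ is even. Hence $d(s,t)^2=4\|f_+\|^2\ge1/(C\ell^2)$.

Match a frame $R$ over the northern hemisphere with $R$, and a frame over the southern hemisphere with $Z(\pi)R$. This bijection preserves measure. The matched jets of $s$ and $t$ differ by $2J^kf_-$ in the north and by $2J^kf_+$ in the south. Both are at most $C_k\ell^k2^{-\ell}$ there.

(b) We use two standard facts. First, the $r$-neighborhood of a bounded semialgebraic set of codimension $k$ has volume $O(r^k)$ (Yomdin and Comte 2004). Second, we use Łojasiewicz's inequality (Bochnak, Coste, and Roy 1998): if $f,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $f$ does, then $|h|^C\le C|f|$.

*Step 1: nondegeneracy.* We show that, with probability at least $1-\delta$ and for some $\tau=(\eta\delta)^C$,
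$$|M(Js(R))\xi|\ge\tau|\xi|,\qquad|Js(R)-Js(R')|\ge\tau\operatorname{dist}(R,R')\qquad\forall R,R',\xi.\tag{7}$$

If $\xi$ moves the north pole, the linear map $y\mapsto M(y)\xi$ has rank six, as one sees by straightening the vector field $L_\xi$. For the one remaining direction it has rank four. So $\mathcal X=\{y\in\mathbb R^{10}:\operatorname{rank}M(y)<3\}$ has codimension at least four.

The vector $Js(R)$ is bounded, is $C$-Lipschitz in $R$, and has density at most $C\eta^{-10}$. Take a union bound over an $r$-net of $Cr^{-3}$ frames. It shows that $\Sigma(s)$ comes within $r$ of $\mathcal X$ with probability at most $C\eta^{-10}r$. Łojasiewicz's inequality now gives the first bound in (7), with some $\tau_1=(\eta\delta)^C$ and failure probability at most $\delta/2$. Since $J^2s$ has bounded second derivatives, this implies
$$|J^2s(R)-J^2s(R')|\ge\tfrac12\tau_1\operatorname{dist}(R,R')\qquad\text{if }\operatorname{dist}(R,R')\le\tau_1/C.\tag{8}$$

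For $R\ne R'$, the linear map $g\mapsto Jg(R)-Jg(R')$ on $V_5$ has rank at least six. There are two cases.

- If the base points $P_0,P_0'$ differ, then $(1-\langle P,P_0'\rangle)^2$ times a cubic has zero 3-jet at $P_0'$ and an arbitrary 3-jet at $P_0$.
- If $R'=RZ(\gamma)$, the change of frame rotates four planes of 3-jets by $\gamma,\gamma,2\gamma,3\gamma$. At least three of these rotations are nontrivial.

By Łojasiewicz's inequality, the sixth singular value is at least $\tau_1^C$ for pairs not covered by (8). For each such pair, $|Js(R)-Js(R')|\le r$ has probability at most $Cr^6(\eta\tau_1^C)^{-6}$.

Turning both frames by the same angle changes this difference by a bounded factor. So a net of $Cr^{-5}$ pairs suffices. A union bound with a suitable $r=(\eta\delta)^C$ completes the proof of (7), with $\tau\le\tau_1$.

*Step 2: reconstruction.* Let $\varepsilon=d_H^{(3)}(s,t)$. Since $\sup|J(t-s)|\le C+\varepsilon$, we may assume $\varepsilon\le\tau^4/C_0$ for a large constant $C_0$.

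For each $R$, choose $R^*$ with $|Js(R^*)-Jt(R)|\le\varepsilon$. By (7), any two choices are within $2\varepsilon/\tau$ of each other. Also by (7), the function $|J^2s(\cdot)-J^2t(R)|^2$ has positive definite Hessian on the ball of radius $\tau^2/C$ about $R^*$.

By (8), its minimizer $\psi(R)$ on this ball is within $4\varepsilon/\tau$ of $R^*$. So $\psi(R)$ is an interior point and does not depend on the choice of $R^*$. The implicit function theorem shows that $\psi$ is smooth on $SO(3)$. Moreover, $|Js\circ\psi-Jt|\le C\varepsilon/\tau$.

Put $B=M(Js\circ\psi)$ and $e=J^2s\circ\psi-J^2t$. Then $|e|\le\varepsilon$, and $B^Te=0$ by minimality. Differentiating this equation gives
$$B^TB(A-I)=O(\varepsilon|A|+\varepsilon/\tau).$$
Hence $|A-I|\le C\varepsilon/\tau^3$. So $\psi(R)R^{-1}$ stays within $C\varepsilon/\tau^3$ of one rotation $Q$, and $|Jt(R)-Js(QR)|\le C\varepsilon/\tau^3$ for all $R$. ∎

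### Proof of Theorem 5

The cubic Taylor remainder is $O(\rho^4)$, uniformly on $K$. By the assumptions on the stencils, a derivative of order $k\le3$ is estimated with error $O(\rho^{4-k})$. Every rotation lies within $C(\rho+1/N)$ of a sampled frame, and $\phi_\theta\circ Js$ is uniformly Lipschitz. Hence $|\widetilde F-F|\le C(\rho+1/N)$ on $K$, and Theorem 3(b) gives the result. ∎
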